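**A GENERIC NECESSARY AND SUFFICIENT SECOND-ORDER CONDITION FOR D.C. PROGRAMMING**

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Chaney's second-order condition on Clarke generalized gradients is studied for problems with a variable linear term, the auxiliary function being any fixed difference of finite convex functions. The condition may be checked on an arbitrary subset of the graph of the subdifferential: for almost every linear term, it remains sufficient at those points of the subset which satisfy the first-order condition. Once a suitable open set of arbitrarily small measure is removed from both the generalized gradients and the linear terms, the condition is also necessary, and it gives the exact modulus of quadratic growth. For lower-C² functions nothing need be removed. For differences of convex functions, an example in the plane shows that removing a null set does not suffice.

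**1. Introduction.** Let $f$ be a real-valued function on a subset $S$ of $R^n$. To each $v$ in $R^n$ there corresponds the problem

$$\mathrm P(v):\qquad \text{Minimize } f(x)-v\cdot x \text{ over } x \text{ in } S.$$

Let $g$ be a locally Lipschitzian function on $R^n$ with $g\le f$ on $S$. Let $x^*$ be a point of $S$ with $g(x^*)=f(x^*)$, and let $m^*\ge0$. Assuming that $g$ is semismooth, consider two conditions, in which $\partial g$ is the Clarke subdifferential:

(A) $g'(x^*;d)\ge v\cdot d$ for all $d$ in $R^n$;

(B) $\limsup\,(w_k-v)\cdot(x_k-x^*)/|x_k-x^*|^2>m^*$ whenever $x_k\to x^*$, $x_k\ne x^*$, $w_k\in\partial g(x_k)$ and $w_k\to v$.

Chaney's theorem [**4**, Theorem 2.5], with every cone taken to be $R^n$, shows that $x^*$ is then a local solution of P($v$), and that nearby the objective increases by at least $(m^*/2)|x-x^*|^2$. We ask here whether the converse holds, so that generalized gradients decide local optimality.

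The converse can fail for an individual $v$, even when $n=1$. We therefore ask about almost every $v$, as Spingarn and Rockafellar [**21**] did for smooth problems. We shall answer the question when $g$ is *d.c.*, that is, a difference of two finite convex functions. This class contains the $C^2$ functions and is closed under sums, products, maxima, minima and composition. In particular it contains the Lagrangians and the usual exact penalty functions of problems with d.c. data.

There are three results. In each of them $g$ is fixed while $v$ varies, and only points satisfying (A) are considered.

The first is a sufficiency theorem (Theorem 2.7 and Corollary 2.8). Let $E$ be *any* set of pairs $(x,w)$. For almost every $v$, if $(x^*,v)\in E$, it is enough to verify (B) for sequences drawn from $E$. Thus, if a stationary point depends monotonically on $v$ as $v$ ranges over some set, then it is a local minimizer for almost every $v$ in that set, although the hypothesis says nothing about the other points nearby.

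The second is the converse (Theorem 3.1). For each $\varepsilon>0$ there is a closed set $V$, whose complement has measure less than $\varepsilon$, with the following property. For almost every $v$ in $V$, the point $x^*$ is a local solution of P($v$) if and only if (B) holds, with $m^*=0$, for the sequences having $w_k\in V$. This test also gives the exact modulus of quadratic growth.

The third concerns the need for $V$. One may take $V=R^n$ when $g$ is lower-$C^2$ (Theorem 3.4). On the other hand, there is a $C^1$ d.c. function on $R^2$ for which no $V$ of full measure will serve (Example 3.5). In §4 we apply these results to problems with functional constraints, which we leave unperturbed and on which we impose no constraint qualification.

The earlier exact tests known to us rely on additional structure. Drusvyatskiy and Ioffe [**9**] treat semialgebraic functions, whose generic theory is developed in [**10**]. Chieu, Hien, Nghia and Tuan [**6**] use the graphical derivative of the subdifferential, which amounts to restricting (B) to sequences with $|w_k-v|=O(|x_k-x^*|)$, and prove necessity for several regular classes. For lower-$C^2$ functions, the generic necessity of that weaker condition can be read from the fact that the graph of $\partial g$ is a Lipschitzian manifold [**18**]. These tests all entail strong metric subregularity of the subdifferential, and Example 3.5 shows that a d.c. function can lack this property at its global minimizers for a set of $v$ of positive measure. Conditions which use second-order quotients of function values, such as those of [**5**] and [**16**], are of a different kind.

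Chaney's proof denies the conclusion and applies a first-order necessary condition to a sequence of modified problems. Our modified problems must have their minimizers in a prescribed, possibly very thin, set. We arrange this by using a whole family of them and comparing volumes of sets of slopes, an idea familiar from Alexandrov's maximum principle and Jensen's lemma [**14**]. The comparison is made on ellipsoids adapted to $g$. These come from a version of the cap covering of Ewald, Larman and Rogers [**11**], which was brought to bear on d.c. functions in [**17**] and [**12**]. At points of nondifferentiability we construct a new auxiliary function of fewer variables.

We write $B(x,r)$ for a closed Euclidean ball and vol for Lebesgue outer measure. The letters $C,C_1,C_2$ denote constants which depend only on the dimension. For John's ellipsoid theorem we refer to [**20**]. We also use the fact, found there, that a convex body $T$ with centroid $c$ satisfies $c-T\subseteq n(T-c)$, and hence

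$$T-T\subseteq(n+1)(T-c).\tag{1}$$

**2. The sufficiency theorem.**

2.1 REMARK. The following facts will be used.

(a) Compositions of d.c. mappings are d.c., and a locally d.c. function on $R^n$ is d.c. [**13**]. A d.c. function is semismooth [**15**], so that Chaney's first-order hypothesis takes the form (A).

(b) We say that a finite function $\Phi$ *controls* $g$ if $\Phi-\frac12|\cdot|^2$ and the two functions $g^\pm=(\Phi\pm g)/2$ are convex. Any finite family of d.c. functions has a common control. The functions controlled by $\Phi$ form a symmetric convex set which contains $\Phi$. We have $\partial g\subseteq\partial g^+-\partial g^-$ [**7**].

(c) Given such a $\Phi$, let $Z$ be the Borel set on which it is differentiable. On $Z$, the functions $g^\pm$ are differentiable, and their gradients are continuous relative to $Z$. The conjugate $\Psi$ of $\Phi$ has a gradient with Lipschitz constant 1. Hence

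$$\mu(X)=\operatorname{vol}\partial\Phi(X)=\operatorname{vol}\,(\nabla\Psi)^{-1}(X)$$

defines a Radon measure, the Monge–Ampère measure of $\Phi$. We put

$$\beta_x(s)=\Phi(x)+\Psi(s)-s\cdot x.$$

This function is nonnegative and convex in $s$. It equals $\Phi(x)-\Phi(y)-s\cdot(x-y)$ when $s\in\partial\Phi(y)$.

(d) The complement of $Z$ is covered by countably many sets, each of which is, after a permutation of coordinates, the graph of a d.c. function on $R^{n-1}$ [**22**].

(e) A set of pairs is *monotone* if $(w-w')\cdot(x-x')\ge0$ for any two of its members $(x,w)$, $(x',w')$. A monotone operator with bounded range has a maximal monotone extension defined on all of $R^n$ [**8**]. Such an extension is locally bounded and upper semicontinuous. Every monotone operator has at most one value at almost every point [**19**, Chapter 12].

2.2 DEFINITION. We call $(x^*,v)$ a *stationary pair* of $g$ if (A) holds. It then follows that $v\in\partial g(x^*)$ and that $g(x)\ge g(x^*)+v\cdot(x-x^*)+o(|x-x^*|)$. For a set $E$ of pairs, put

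$$\kappa_E(x^*,v)=\liminf_{\substack{(x,w)\to(x^*,v)\\ (x,w)\in E,\ x\ne x^*}}\frac{(w-v)\cdot(x-x^*)}{|x-x^*|^2}.$$

The inequality $\kappa_E(x^*,v)>m^*$ is condition (B) for sequences drawn from $E$. The *modulus of growth* is

$$\gamma_{f,S}(x^*,v)=\liminf_{\substack{x\to x^*\\ x\in S,\ x\ne x^*}}\frac{f(x)-f(x^*)-v\cdot(x-x^*)}{\frac12|x-x^*|^2}.$$

We abbreviate $\gamma_{g,R^n}$ to $\gamma_g$. A lower limit for which there are no admissible sequences is $+\infty$.

The first lemma is the form of the cap covering [**11**, **17**, **12**] which we need. We include a proof, since the bound in terms of $\mu(X)$ is essential.

2.3 LEMMA. *Let $\Phi$ be as in* 2.1 *and let $X$ be compact. For each $t>0$ there are finitely many points $x_i$ in $X$ and symmetric positive definite matrices $L_i$ such that, with $D_i(r)=x_i+tL_i^{-1}B(0,r)$:*

(i) *the sets $D_i(1/4)$ cover $X$, we have $D_i(1/2)\subseteq B(x_i,\sqrt t)$, and no point lies in more than $C$ of the sets $D_i(1/2)$;*

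(ii) *$\partial g(y)-\partial g(x_i)\subseteq L_iB(0,4)$ whenever $y\in D_i(1/2)$ and $\Phi$ controls $g$;*

(iii) $\limsup_{t\downarrow0}\sum_i\det L_i\le C\mu(X)$.

*Consequently, if $\Phi$ controls $g$ and $Y$ is a Borel set, then*

$$\operatorname{vol}\partial g(Y)\le C_1\mu(Y).\tag{2}$$

PROOF. Put

$$T_t(x)=\{s:\beta_x(s)\le t\},\qquad K(x)=T_t(x)-T_t(x),\qquad \|u\|_x=t^{-1}\max_{k\in K(x)}k\cdot u.$$

The sets $K(x)$ contain $B(0,\sqrt t)$ and are uniformly bounded for $x$ in $X$. Since $\beta_x$ is convex with minimum 0, we have $T_{\tau t}(x)-T_{\tau t}(x)\subseteq\tau K(x)$ for $\tau\ge1$.

Suppose that $\|y-x\|_x\le1/2$, and take $s_0$ in $\partial\Phi(x)$. By convexity,

$$|(s-s_0)\cdot(y-x)|\le\tfrac12\max\{t,\beta_x(s)\}\quad\text{for all } s.$$

The function $\beta_x(s)-(s-s_0)\cdot(y-x)$ therefore has its minimum value in $[-t/2,0]$, and subtracting this value gives $\beta_y$. It follows that

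$$T_t(y)\subseteq T_{2t}(x),\qquad T_t(x)\subseteq T_{2t}(y),\qquad \tfrac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x.\tag{3}$$

Choose points $x_i$ in $X$ successively, with $\|x_i-x_j\|_{x_j}\ge1/(4\sqrt n)$ for $j<i$, until no further choice is possible. The process is finite. Write $K_i=K(x_i)$, and use John's theorem to choose $L_i$ with $K_i\subseteq L_iB(0,1)\subseteq\sqrt nK_i$. The first two assertions of (i) follow.

Suppose that the norms $\|\cdot\|_{x_i}$ of a subfamily agree up to a factor $a$, and that $\|y-x_i\|_{x_i}\le a$ for a common point $y$. Since the $x_i$ are separated, comparison of volumes bounds the size of the subfamily in terms of $a$ and $n$. Together with (3), this observation completes the proof of (i).

For (ii), take $a^\pm$ in $\partial g^\pm(y)$ and $a_i^\pm$ in $\partial g^\pm(x_i)$. By (3), $\beta_{x_i}(a^++a^-)\le2t$. The left side is the sum of the two nonnegative numbers $g^\pm(x_i)-g^\pm(y)-a^\pm\cdot(x_i-y)$. So each $a^\pm$ is a $2t$-subgradient of $g^\pm$ at $x_i$. Hence $a^++a_i^-$, $a_i^++a^-$ and $a_i^++a_i^-$ all belong to $T_{2t}(x_i)$. Thus $a^\pm-a_i^\pm\in2K_i$, which gives (ii).

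For (iii), put $\delta=1/(2n+2)$ and $U_i=c_i+\delta K_i$, where $c_i$ is the centroid of $T_t(x_i)$. If $s\in U_i$, then $s+\delta K_i\subseteq T_t(x_i)$ by (1). Since $\nabla\beta_{x_i}(s)=\nabla\Psi(s)-x_i$, we obtain $\|\nabla\Psi(s)-x_i\|_{x_i}\le1/\delta$. Suppose that also $s\in U_j$. As $\beta_{x_i}-\beta_{x_j}$ is affine, we have

$$\beta_{x_j}(s+\delta k)+\beta_{x_j}(s-\delta k)\le4t\quad\text{for } k\in K_i,$$

and so $\delta K_i\subseteq2K_j$. By the observation above, the overlap of the $U_i$ is bounded in terms of $n$. Therefore $\sum\det L_i\le C\operatorname{vol}\bigcup_{x\in X}T_t(x)$. This union is compact and decreases to $\partial\Phi(X)$ as $t\downarrow0$, which proves (iii).

For compact $Y$, (2) follows from (ii) and (iii). It extends to open sets by exhaustion, and then to Borel sets by outer regularity of $\mu$. ∎

The next lemma shows that, if minimizers account for a definite proportion of the slopes, then one of them survives the subtraction of a definite multiple of $\Phi$.

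2.4 LEMMA. *To each $c>0$ there corresponds $\eta$ in $(0,1)$, depending only on $c$ and $n$, with the following property. Let $\Phi$ control $F$, let $X\subseteq Z$ be compact with $\mu(X)>0$, and suppose that:*

(a) *for some $r>0$, we have $F(y)\ge F(x)+\nabla F(x)\cdot(y-x)$ whenever $x\in X$ and $|y-x|\le r$;*

(b) *$\operatorname{vol}\nabla F(X')\ge c\mu(X')$ for every compact $X'\subseteq X$.*

*Then some point of $X$ is a local minimizer of $F(x)-\eta\Phi(x)-q\cdot x$ for some $q$.*

PROOF. Let $M$ be a large number, to be fixed at the end, and apply Lemma 2.3. For small $t$ we have $2\sqrt t\le r$ and $\sum\det L_i\le2C\mu(X)$. Since $X$ is compact, (i) shows that $\sum\mu(D_i(1/2)\setminus X)\to0$ as $t\downarrow0$. By summing over $i$, we see that for small $t$ some index satisfies

$$\mu(X\cap D_i(1/4))\ge\frac{\det L_i}{4C}+M\mu(D_i(1/2)\setminus X).\tag{4}$$

Fix this index and write $L=L_i$. By (ii), applied to $\Phi$, the left side of (4) is at most $8^n\det L$. Hence

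$$\mu(D_i(1/2)\setminus X)\le8^nM^{-1}\det L.\tag{5}$$

For $u$ in $B(0,1/2)$, put

$$\tilde F(u)=t^{-1}\{F(x_i+tL^{-1}u)-F(x_i)\}-L^{-1}\nabla F(x_i)\cdot u,$$

and define $\tilde\Phi$ in the same way. Both functions vanish at 0 and have Lipschitz constant 4. The function

$$H(p)=\max\{p\cdot u-\tilde F(u):|u|\le1/2\}$$

is convex and has Lipschitz constant $1/2$. Let

$$P=L^{-1}\{\nabla F(X\cap D_i(1/4))-\nabla F(x_i)\}.$$

Then $P\subseteq B(0,4)$, and $\operatorname{vol}P\ge c/(4C)$ by (b) and (4). By (a), for $p$ in $P$ the maximum defining $H(p)$ is attained at a point $u_p$ of $B(0,1/4)$.

Let $\alpha>0$. Call a point $p$ of $P$ *bad* if $p\cdot u-\tilde F(u)>H(p)-\alpha$ for some $u$ with $|u|=1/2$. In that case $u$ and $u_p$ differ by at least $1/(4\sqrt n)$ in some coordinate, say the $j$th. With $h=8\sqrt n\,\alpha$ it follows that

$$H(p+he_j)+H(p-he_j)-2H(p)\ge h/(4\sqrt n)-\alpha=\alpha.$$

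This second difference is everywhere nonnegative, and its integral along any line parallel to $e_j$ is at most $h^2$. So the bad points have volume at most $n8^{n-1}h^2/\alpha=C_2\alpha$. We choose $\alpha=\min\{1,c/(8CC_2)\}$ and $\eta=\alpha/8$. Then some $p$ in $P$ is not bad.

Let $|p'-p|\le\alpha/2$. Since $|\tilde\Phi|\le2$, the function $\tilde F(u)-\eta\tilde\Phi(u)-p'\cdot u$ is larger everywhere on the sphere $|u|=1/2$ than it is at $u_p$. It therefore has an interior minimizer.

Returning to the original variables, we have a set of vectors $q$, of volume $\operatorname{vol}B(0,\alpha/2)\det L$, for each of which $F(x)-\eta\Phi(x)-q\cdot x$ has a local minimizer in $D_i(1/2)$. If none of these minimizers were in $X$, every such $q$ would belong to $\partial(F-\eta\Phi)(D_i(1/2)\setminus X)$. But $\Phi$ controls $(F-\eta\Phi)/2$, so that (2) and (5) would give

$$\operatorname{vol}B(0,\alpha/2)\le16^nC_1/M.$$

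This is false when $M$ is large enough. ∎

2.5 LEMMA. *Let $\Phi$ control $g$, let $X\subseteq Z$ be compact, and suppose that $\nabla g$ is monotone on $X$. Then $\operatorname{vol}\nabla(g+\tau\Phi)(X)\ge\operatorname{vol}\nabla g(X)$ for every $\tau>0$.*

PROOF. By 2.1(e), the relation $\nabla g(x)\mapsto x$, $x\in X$, extends to a maximal monotone operator $\xi$ defined on $R^n$. Let $\xi_k$ and $\Phi_k$ be mollifications of $\xi$ and $\Phi$, and put

$$G_k(w)=w+\tau\nabla\Phi_k(\xi_k(w)).$$

Suppose that $G_k(w)=G_k(w')$, and let $x=\xi_k(w)$ and $x'=\xi_k(w')$. Then $0\le(w-w')\cdot(x-x')\le-\tau|x-x'|^2$. Hence $x=x'$ and $w=w'$, so $G_k$ is injective.

With $A=\nabla^2\Phi_k(\xi_k(w))$, the Jacobian determinant of $G_k$ is $\det(I+N)$, where $N=\tau A^{1/2}(D\xi_k)A^{1/2}$. Since $u\cdot Nu\ge0$, we have $|(I+N)u|\ge|u|$ for all $u$. Thus $G_k$ does not decrease volume.

For almost every $w$ in $\nabla g(X)$, the set $\xi(w)$ is a single point $x$ of $X$, and then $G_k(w)\to\nabla(g+\tau\Phi)(x)$. If $O$ is any open set containing $\nabla(g+\tau\Phi)(X)$, Fatou's lemma gives

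$$\operatorname{vol}O\ge\liminf\operatorname{vol}G_k^{-1}(O)\ge\operatorname{vol}\nabla g(X).\qquad∎$$

2.6 LEMMA. *Let $\Phi$ control $g$, and let $\nabla g$ be monotone on a subset $Y$ of $Z$. Then, for almost every $v$, each point of $Y$ at which $\nabla g=v$ is a local minimizer of $g(x)-v\cdot x$.*

PROOF. We may replace $Y$ by its closure in $Z$, which is a Borel set. Define a Borel function on $Z$, with values in $[-1,1]$, by

$$\lambda(x)=\liminf_{y\to x}\frac{g(y)-g(x)-\nabla g(x)\cdot(y-x)}{\Phi(y)-\Phi(x)-\nabla\Phi(x)\cdot(y-x)}.$$

By 2.1(e), disjoint Borel subsets of $Y$ have essentially disjoint images under $\nabla g$. So $\nu(X)=\operatorname{vol}\nabla g(X\cap Y)$ defines a Borel measure, and $\nu\le C_1\mu$ by (2). It is enough to prove that $\nu\{\lambda\le0\}=0$.

Suppose not. Then, for some $c>0$, the points of $Y$ at which $\lambda\le0$ and $d\nu/d\mu\ge c$ form a set of positive $\mu$-measure. Let $\eta$ correspond to $3^{-n}c$ in Lemma 2.4. There is $\tau$ in $(0,2]$ such that

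$$0<\lambda+\tau<\eta\tag{6}$$

on a subset of positive $\mu$-measure.

Put $F=(g+\tau\Phi)/3$, which is controlled by $\Phi$. By the first inequality in (6), $F$ lies locally above its tangent plane at each point of the subset. Hence 2.4(a) holds on a compact part $X$ of it with $\mu(X)>0$. By Lemma 2.5, condition 2.4(b) holds with the constant $3^{-n}c$. Lemma 2.4 now yields a point of $X$ at which $(\lambda+\tau)/3\ge\eta$. This contradicts (6). ∎

2.7 THEOREM. *Let $g$ be d.c. on $R^n$, and let $E$ be a monotone set of stationary pairs of $g$. Then, for almost every $v$, each $x^*$ with $(x^*,v)\in E$ is a local minimizer of $g(x)-v\cdot x$ on $R^n$.*

PROOF. We may replace $E$ by the set of all stationary pairs in its closure, and so assume that $E$ is a Borel set. Let $E_0$ be the Borel subset of $E$ on which the conclusion fails.

By a *$k$-surface* we mean a set which, after a permutation of coordinates, has the form $\{(y,\theta(y)):y\in R^k\}$ with $\theta:R^k\to R^{n-k}$ d.c. For each such surface we fix a function $\Omega(y,\zeta)$ on $R^k\times R^{n-k}$ which controls $g(y,\theta(y)+\zeta)$ and all components of $\theta(y)$. We call the point $(y,\theta(y))$ *regular* if $\Omega(\cdot,0)$ is differentiable at $y$.

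By 2.1(a) and (d), the other points of the surface lie on countably many $(k-1)$-surfaces. Starting from $R^n$ and descending to dimension 0, we obtain a countable family of surfaces such that every point of $R^n$ is a regular point of one of them.

Fix one surface, and let $E_1$ consist of the pairs in $E_0$ whose first member is a regular point of it. The projection of $E_1$ on the $v$-space is measurable, and we must show that it is null.

If $k=n$, this is Lemma 2.6. If $k=0$, the surface is a point $x^*$, and the vectors $v$ satisfying (A) form a convex set. Its boundary is null, and for $v$ in its interior $x^*$ is a strict local minimizer. So let $0<k<n$, and write $v=(p,z)$ with $p\in R^k$. By Fubini's theorem it suffices to show that, for almost every $z$, the vectors $p$ which occur in $E_1$ form a null set.

For fixed $z$, put

$$u(y,\zeta)=g(y,\theta(y)+\zeta)-z\cdot(\theta(y)+\zeta).$$

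The locally bi-Lipschitzian substitution $x=(y,\theta(y)+\zeta)$ turns $g(x)-v\cdot x$ into $u(y,\zeta)-p\cdot y$. A multiple of $\Omega$ controls $u$. Hence $u=u^+-u^-$, where $u^\pm$ are convex and $u^\pm(\cdot,0)$ are differentiable at the regular points. If $((y,\theta(y)),(p,z))\in E_1$, stationarity shows that $p=\nabla_yu(y,0)$ and that $z$ belongs to the convex set

$$R(y)=\{z':g'((y,\theta(y));(0,\zeta))\ge z'\cdot\zeta\text{ for all }\zeta\}.$$

The set of $(y,z)$ for which $z$ lies on the boundary of $R(y)$ is a Borel set, and its section at each $y$ is null. Hence, for almost every $z$, its section at $z$ is null for the Monge–Ampère measure of $\Omega(\cdot,0)$. By (2), the corresponding vectors $p$ form a null set.

It remains to consider, for fixed $z$, the set $Y$ of those $y$ which occur in $E_1$ with this $z$ and have $z\in\operatorname{int}R(y)$. For $y$ in $Y$ we have

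$$\partial u^\pm(y,0)=\{\nabla_yu^\pm(y,0)\}\times A^\pm(y)$$

for certain compact convex sets $A^\pm(y)$. The difference of their support functions is $u'((y,0);(0,\zeta))$, which is positive for $\zeta\ne0$. So there is a polytope $Q$ with rational vertices such that $A^-(y)\subseteq\operatorname{int}Q$ and $Q\subseteq A^+(y)$. Let $\sigma$ be the support function of $Q$. For some rational $r>0$ we then have

$$u^-(y,\zeta)-\sigma(\zeta)<u^-(y,0)\quad\text{for }0<|\zeta|\le r.\tag{7}$$

By dividing $Y$ into countably many parts, we may assume that $Y$ is nonempty and that $Q$ and $r$ do not depend on $y$.

Define two finite convex functions on $R^k$ by

$$a(y')=\sup_{y\in Y}\{u^+(y,0)+\nabla_yu^+(y,0)\cdot(y'-y)\},\qquad b(y')=\max_{|\zeta|\le r}\{u^-(y',\zeta)-\sigma(\zeta)\}.$$

Since $Q\subseteq A^+(y)$ for all $y$ in $Y$, we have $u^+(y',\zeta)\ge a(y')+\sigma(\zeta)$. Therefore

$$u(y',\zeta)\ge a(y')-b(y')\quad\text{for all } y' \text{ and all }|\zeta|\le r.\tag{8}$$

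Let $y\in Y$. We claim that $a$ and $b$ are differentiable at $y$, with the same values and gradients as $u^+(\cdot,0)$ and $u^-(\cdot,0)$. For $a$, this holds because $a$ lies between $u^+(\cdot,0)$ and its tangent plane at $y$. For $b$, we have $b\ge u^-(\cdot,0)$, with equality at $y$ by (7). Let $y_j\to y$, and let $\zeta_j$ attain the maximum defining $b(y_j)$. By (7), $\zeta_j\to0$. Let $q_j$ be the $y$-component of a subgradient of $u^-$ at $(y_j,\zeta_j)$. Then $q_j\to\nabla_yu^-(y,0)$, and

$$b(y)\ge u^-(y,\zeta_j)-\sigma(\zeta_j)\ge b(y_j)+q_j\cdot(y-y_j).$$

This proves the claim.

Thus $a-b$ is controlled by $a+b+\frac12|\cdot|^2$, which is differentiable on $Y$, and the gradient of $a-b$ at $y\in Y$ is the corresponding $p$. This gradient is monotone on $Y$, because $E$ is monotone and $z$ is fixed. By Lemma 2.6, for $p$ outside a null set, $y$ is a local minimizer of $a(y')-b(y')-p\cdot y'$. By (8), in which equality holds at $(y,0)$, the point $(y,\theta(y))$ is then a local minimizer of $g(x)-v\cdot x$. This is impossible for a pair in $E_0$. So every $p$ under consideration lies in the null set. ∎

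2.8 COROLLARY. *Let $g$ be d.c. on $R^n$, and let $E$ be any subset of $R^n\times R^n$. Then, for almost every $v$, each stationary pair $(x^*,v)$ of $g$ which belongs to $E$ satisfies*

$$\gamma_g(x^*,v)\ge\kappa_E(x^*,v).$$

PROOF. Let $m<m'$ be rational. A pair $(x^*,v)$ in $E$ with $\kappa_E(x^*,v)>m'$ satisfies

$$(w-v)\cdot(x-x^*)\ge m'|x-x^*|^2\tag{9}$$

for all $(x,w)$ in $E$ within some distance $1/j$ of it. Sort the stationary pairs of this kind according to $j$, and then into sets of diameter less than $1/j$. We obtain countably many sets, in each of which (9) holds for any two members.

On such a set, the pairs $(x,w-mx)$ form a monotone set of stationary pairs of $g-\frac m2|\cdot|^2$. By Theorem 2.7, $\gamma_g(x,w)\ge m$ unless $w-mx$ lies in a certain null set. By (9), $x$ is a Lipschitzian function of $w-mx$, and hence so is $w$. So the exceptional $w$ also form a null set. We now take the union over $m$ and $m'$. ∎

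2.9 EXAMPLE. Theorem 2.7 does not extend to the functions which are semismooth and subdifferentiably regular, or even to those with Hölder continuous derivative. Remove from $[0,1]$ the intervals $(j2^{-k},(j+k^{-2})2^{-k})$, for all integers $j$ and all $k\ge3$. The remaining set $Y$ has positive measure. Let $0<\alpha<1$, and let $g'(x)=x-\operatorname{dist}(x,Y)^\alpha$.

The pairs $(y,y)$, $y\in Y$, are stationary and form a monotone set. But, with $h=2^{1-k}$, the interval $[y,y+h]$ contains one of the intervals of stage $k$. Hence, for a constant $c>0$ and all large $k$,

$$g(y+h)-g(y)-yh\le h^2/2-c\,(2^{-k}k^{-2})^{1+\alpha}<0.$$

So none of these pairs gives a local minimizer.

**3. The converse.** For $V\subseteq R^n$, let $\Gamma(V)$ be the set of pairs $(x,w)$ with $w\in\partial g(x)\cap V$.

3.1 THEOREM. *Let $f$ be a real-valued function on a set $S\subseteq R^n$, let $g$ be d.c. on $R^n$ with $g\le f$ on $S$, and let $\varepsilon>0$. Then there is a closed set $V$, with $\operatorname{vol}(R^n\setminus V)<\varepsilon$, such that the following holds for almost every $v$ in $V$. If $x^*\in S$, $g(x^*)=f(x^*)$, and* (A) *is satisfied, then*

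$$\kappa_{\Gamma(V)}(x^*,v)=\gamma_g(x^*,v)=\gamma_{f,S}(x^*,v),\tag{10}$$

*and $x^*$ is a local solution of* P($v$) *if and only if this common value is positive.*

*These conclusions remain true when $V$ is replaced by any of its subsets.*

PROOF. We begin with the second equality in (10). Clearly $\gamma_g\le\gamma_{f,S}$ at the pairs in question. Let $m$ be rational, and consider those pairs for which $\gamma_{f,S}>m$. Each satisfies

$$f(x)\ge f(x^*)+v\cdot(x-x^*)+\tfrac m2|x-x^*|^2$$

on $S\cap B(x^*,1/j)$ for some $j$. Sort them according to $j$, and then into sets $E$ of diameter less than $1/j$. Adding the inequalities belonging to two members of $E$, we find that $\kappa_E\ge m$ on $E$. By Corollary 2.8, $\gamma_g\ge m$ on $E$, except for a null set of $v$. This proves the second equality for almost every $v$.

Next, if $\gamma_{f,S}>0$, then $x^*$ is a local solution. The reverse implication, for almost every $v$, is a well-known consequence of Alexandrov's theorem [**1**]. Indeed, a local solution $x^*$ is a minimizer over $S\cap D$ for some rational ball $D$ having $x^*$ in its interior. The function $H(w)=\sup\{w\cdot x-f(x):x\in S\cap D\}$ is then finite and convex, and $x^*\in\partial H(v)$. Unless $v$ lies in a null set determined by $D$, there is $K>0$ such that $H(v+h)\le H(v)+x^*\cdot h+K|h|^2$ for small $h$. Taking $h=(x-x^*)/(2K)$ in the inequality $f(x)\ge(v+h)\cdot x-H(v+h)$, we obtain $\gamma_{f,S}\ge1/(2K)$.

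For any set $V$, Corollary 2.8 gives $\kappa_{\Gamma(V)}\le\gamma_g$ for almost every $v$ in $V$. It remains to choose $V$ so that the opposite inequality holds. That inequality is preserved when $V$ is made smaller, so the last assertion of the theorem will follow as well.

We first check that, for almost every $v$, the set $\{x:v\in\partial g(x)\}$ is discrete (compare [**17**, **12**]). Apply Lemma 2.3 to a ball $X$, choose $w_i$ in $\partial g(x_i)$, and let $N_t(v)$ be the number of ellipsoids $w_i+L_iB(0,4)$ containing $v$. Let $t$ tend to 0 along a sequence. By (i) and (ii), the number of $x$ in $X$ with $v\in\partial g(x)$ is at most $\liminf N_t(v)$. By (iii) and Fatou's lemma, this is finite almost everywhere.

For rational $m$ and each positive integer $j$, let $E_{m,j}$ be the closed set of pairs $(x,w)$ such that

$$g(y)\ge g(x)+w\cdot(y-x)+\tfrac m2|y-x|^2\quad\text{for all } y \text{ in } B(x,1/j).\tag{11}$$

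For each rational closed ball $D$, let $W_{m,j,D}$ be the set of $w$ for which some $x$ in $D$ has $w\in\partial g(x)$ and $(x,w)\notin E_{m,j}$. These sets are $\sigma$-compact, and there are countably many of them. By Lusin's theorem there is a closed set $V$, with $\operatorname{vol}(R^n\setminus V)<\varepsilon$, to which all of their characteristic functions have continuous restrictions.

Let $v\in V$ be such that $\{x:v\in\partial g(x)\}$ is discrete, and suppose that $\gamma_g(x^*,v)>m$. Then $(x^*,v)\in E_{m,j}$ for some $j$. Choose $D$, with $x^*$ in its interior, so that it contains no other point of the discrete set. Then $v\notin W_{m,j,D}$, and so $w\notin W_{m,j,D}$ for all $w$ in $V$ near $v$. Thus every pair of $\Gamma(V)$ near $(x^*,v)$ belongs to $E_{m,j}$. Adding the two inequalities (11), we obtain $\kappa_{\Gamma(V)}(x^*,v)\ge m$. ∎

3.2 REMARKS. We next take $g$ to be *lower-$C^2$*. This means that each point has a neighborhood on which $g+\frac\rho2|\cdot|^2$ is convex for some $\rho$. We shall show that (B) is then generically necessary in its original form.

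An exceptional set of $v$ is still needed. The function $x^2(2+\sin(10\log|x|))$ has a Lipschitzian derivative and grows quadratically at 0, yet it violates (B) there.

The difficulty in the proof is that $|w_k-v|$ may be much larger than $|x_k-x^*|$, and differentiability of the graph of $\partial g$ does not determine the quotient in (B) along such sequences. We need a density estimate for sets of arbitrary eccentricity. It rests on the engulfing argument for Macbeath regions used in [**11**]; for covering theorems under a doubling hypothesis, see [**3**].

Let $\Psi$ be a finite convex function and $Q$ a closed ball. A *cap in $Q$* is a set $\{s\in Q:\Psi(s)\le l(s)\}$, with $l$ affine, which has nonempty interior.

3.3 LEMMA. *Let $0<\tau<1$, and let $N\subseteq Q$ be measurable. The union of the interiors of the caps $T$ in $Q$ which satisfy $\operatorname{vol}(T\cap N)\ge\tau\operatorname{vol}T$ has volume at most $C(n,\tau)\operatorname{vol}N$.*

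PROOF. By inner regularity, it suffices to treat finitely many caps $T_i$, defined by affine functions $l_i$. Let $c_i$ be the centroid of $T_i$, and put

$$K_i=T_i-T_i,\qquad U_i=c_i+(1-\tfrac\tau{2n})(T_i-c_i),\qquad \delta=\tfrac{\tau}{2n(n+1)}.$$

Then $\operatorname{vol}(U_i\cap N)\ge\frac\tau2\operatorname{vol}T_i$, and $U_i+\delta K_i\subseteq T_i$ by (1).

Suppose that $s\in U_i\cap U_j$ and $l_i(s)\ge l_j(s)$. If $k\in\delta K_j$, then both of the points $s\pm k$ lie in $T_j$. At one of them $l_i\ge l_j$, and that point lies in $T_i$. Hence $\delta K_j\subseteq K_i$. So, whenever $U_i$ meets $U_j$, either $\delta K_j\subseteq K_i$ or $\delta K_i\subseteq K_j$.

If in addition $\operatorname{vol}K_j\le\operatorname{vol}K_i$, then $K_j\subseteq RK_i$ for a number $R$ depending only on $n$ and $\tau$. In the first case this is clear. In the second, make a linear change of variables so that $B(0,1)\subseteq K_i\subseteq B(0,\sqrt n)$. Then $K_j$ is a convex set of bounded volume containing $B(0,\delta)$, and so it has bounded diameter.

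Now examine the caps in order of decreasing $\operatorname{vol}K_i$, retaining each one whose $U_i$ misses those already retained. Every cap lies in $c_i+(R+1)K_i$ for some retained $i$. Since the retained $U_i$ are disjoint, and

$$\operatorname{vol}K_i\le(n+1)^n\operatorname{vol}T_i\le2\tau^{-1}(n+1)^n\operatorname{vol}(U_i\cap N),$$

the lemma follows. ∎

3.4 THEOREM. *If $g$ is lower-$C^2$ on $R^n$, then Theorem* 3.1 *holds with $V=R^n$.*

PROOF. Write $\kappa$ for $\kappa_{\Gamma(R^n)}$. We need only show that $\kappa\ge\gamma_g$ for almost every $v$. This is a local question, so we may assume that $g=\Phi-\frac\rho2|\cdot|^2$, with $\Phi-\frac12|\cdot|^2$ convex on $R^n$. Passing from $g$ to $\Phi$, and from $w$ to $s=w+\rho x$, adds $\rho$ to both moduli. Moreover $w=s-\rho\nabla\Psi(s)$ is a Lipschitzian function of $s$. We may therefore assume that $g=\Phi$.

Fix a rational $m>0$ and a positive integer $j$. Let $A$ be the closed set of $s$ for which $(\nabla\Psi(s),s)$ satisfies (11). It suffices to prove that $\kappa(\nabla\Psi(s^*),s^*)\ge m$ for almost every $s^*$ in $A$.

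Fix $\delta$ in $(0,1)$ with $4\delta m<1$. Call a point $s^*$ of $A$ *good* if it is interior to a ball $Q$ with the following property: every cap $T$ in $Q$ with $s^*\in\operatorname{int}T$ satisfies $\operatorname{vol}(T\setminus A)<\delta^n\operatorname{vol}T$. By Lemma 3.3, the points of $A$ which are not good occupy, in any ball $Q$, a volume of at most $C(n,\delta^n)\operatorname{vol}(Q\setminus A)$. By the Lebesgue density theorem they form a null set.

Let $s^*$ be good, with associated ball $Q$, and put $x^*=\nabla\Psi(s^*)$. Let $s\in Q$ and $x=\nabla\Psi(s)$, and suppose that $r=|x-x^*|$ satisfies $0<2r\le1/j$. Put

$$\sigma=(s-s^*)\cdot(x-x^*)=\beta_x(s^*)+\beta_{x^*}(s)>0,$$

and suppose that $\sigma\le mr^2$. The set

$$T=\{s'\in Q:\beta_x(s')+\beta_{x^*}(s')\le2\sigma\}$$

is a cap which contains $s$ and has $s^*$ in its interior. Its subset $s+\delta(T-s)$ has volume $\delta^n\operatorname{vol}T$, and so contains a point $s'$ of $A$. By convexity,

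$$\beta_x(s')\le2\delta\sigma,\qquad\beta_{x^*}(s')\le\beta_{x^*}(s)+2\delta\sigma.$$

Let $x'=\nabla\Psi(s')$. Since $\beta_x(s')\ge\frac12|x-x'|^2$, we have $|x-x'|\le2\sqrt{\delta m}\,r$. In particular $|x'-x^*|\le2r$. Applying (11) at $(x^*,s^*)$ and at $(x',s')$, we get

$$(1+2\delta)\sigma\ge\beta_x(s^*)+\beta_{x^*}(s')\ge\tfrac m2\big(r^2+|x'-x^*|^2\big)\ge m(1-2\sqrt{\delta m})^2r^2.$$

The resulting lower bound for $\sigma$ is also true when $\sigma>mr^2$. Hence

$$\kappa(x^*,s^*)\ge m(1-2\sqrt{\delta m})^2/(1+2\delta).$$

We now let $\delta$ tend to 0 along a sequence. ∎

3.5 EXAMPLE. We show that in Theorem 3.1 the set $V$ cannot always have full measure, even when $S=R^2$ and $f=g$ is of class $C^1$.

Let $Y\subseteq R$ be compact and nowhere dense, with positive measure. Let $\theta\ge0$ be a $C^2$ function on $R$ which vanishes exactly on $Y$ and has $|\theta''|\le1/4$. Put $l_0=1/4$. By compactness we can choose, successively, numbers $0<l_{k+1}\le l_k/4$ such that

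$$\max\{\theta(y'):|y'-y|\le l_k^2\}\ge l_{k+1}\quad\text{for all } y \text{ in } Y.$$

Construct a Cantor set $\Sigma$ from $[0,l_0]$ by retaining, in each interval of length $l_k$, the two end intervals of length $l_{k+1}$. Let $c:R\to[0,1]$ be its Cantor function, which increases by $2^{-k}$ across each interval of length $l_k$. Let $\varphi'=c$, and define

$$g(x,y)=3\varphi(x)-2\varphi(x-\theta(y))+\tfrac12(x^2+y^2).$$

This function is $C^1$ and d.c. We have $g\ge\varphi(x)+\frac12(x^2+y^2)$, with equality when $y\in Y$. So each point $z^*=(x^*,y^*)$ of $\Sigma\times Y$ is the global solution of P($v$) for

$$v=(c(x^*)+x^*,\,y^*),$$

and $\gamma_g(z^*,v)\ge1$. These vectors $v$ form a set of area $\operatorname{vol}Y>0$.

With countably many exceptions, a point $x^*$ of $\Sigma$ lies, for infinitely many $k$, in the right-hand part of its interval of length $l_k$. For such $k$, let $x$ be the right endpoint of the left-hand part. Then

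$$l_k/2\le x^*-x\le l_k,\qquad 0<v_1-c(x)-x\le2^{-k-1}+l_k\le\tfrac34\,2^{-k}.$$

Put $z=(x,y)$, and let $y$ range over the interval $|y-y^*|\le l_k^2$. Then $c(x)-c(x-\theta(y))$ takes every value in $[0,2^{-k-1}]$. Hence the first component of $\nabla g(z)-v$ takes every value in $[0,2^{-k-2}]$. The second component is at most $2l_k^2$ in absolute value.

By choosing the value 0, we obtain points $z\to z^*$ with $|\nabla g(z)-v|\le8|z-z^*|^2$. So $\nabla g$ is not strongly metrically subregular at $z^*$; that is, no estimate $|z-z^*|\le K|\nabla g(z)-v|$ holds near $z^*$.

By choosing the value $2^{-k-2}$, we obtain points $z\to z^*$ with

$$(\nabla g(z)-v)\cdot(z-z^*)\le-2^{-k-3}l_k+2l_k^4,\qquad|z-z^*|^2\le2l_k^2.$$

Along these points the quotient in (B) tends to $-\infty$. Finally, $\nabla g$ is a local diffeomorphism on the dense open set where neither $x$ nor $x-\theta(y)$ lies in $\Sigma$. So we may move the points slightly to bring their gradients into any prescribed set $V$ of full measure. For every such $V$, therefore, $\kappa_{\Gamma(V)}=-\infty$ at the global solution of P($v$), for a set of $v$ of positive area.

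**4. Problems with functional constraints.**

4.1 REMARKS. Let $S_0$ be a nonempty closed convex set, and let

$$S=\{x\in S_0:\ g_i(x)\le0\ (1\le i\le m),\ \ g_i(x)=0\ (m<i\le q)\}.$$

For each positive integer $r$ we take as auxiliary function

$$h_r=f+r\Big\{\sum_{i\le m}\max(g_i,0)+\sum_{i>m}|g_i|+\operatorname{dist}(\cdot,S_0)\Big\}.$$

It agrees with $f$ on $S$, and it is d.c. if $f$ and the $g_i$ are. The first-order condition is now that $(x^*,v)$ be a stationary pair of $h_r$. This holds, for all large $r$, at every local solution at which the problem is calm [**7**, **2**].

4.2 THEOREM. *Let $f,g_1,\dots,g_q$ be d.c. on $R^n$, and let $\varepsilon>0$. There is a closed set $V$, with $\operatorname{vol}(R^n\setminus V)<\varepsilon$, such that for almost every $v$ in $V$ the following are equivalent whenever $r$ is a positive integer, $x^*\in S$, and $(x^*,v)$ is a stationary pair of $h_r$:*

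(i) *$x^*$ is a local solution of* P($v$);

(ii) *$x^*$ is an unconstrained local minimizer of $h_r(x)-v\cdot x$;*

(iii) $\gamma_{f,S}(x^*,v)>0$;

(iv) *$\limsup\,(w_k-v)\cdot(x_k-x^*)/|x_k-x^*|^2>0$ whenever $x_k\to x^*$, $x_k\ne x^*$, $w_k\in\partial h_r(x_k)\cap V$ and $w_k\to v$.*

*Suppose further that $f,g_1,\dots,g_m$ are lower-$C^2$ and that $g_{m+1},\dots,g_q$ have locally Lipschitzian gradients. Then one may take $V=R^n$. In this case $(x^*,v)$ is a stationary pair of some $h_r$ if and only if there are multipliers $a_i$, with $a_i\ge0$ and $a_ig_i(x^*)=0$ for $i\le m$, such that*

$$v\in\partial f(x^*)+\sum_{i=1}^q a_i\,\partial g_i(x^*)+N(S_0,x^*),\tag{12}$$

*where $N(S_0,x^*)$ is the normal cone.*

PROOF. Apply Theorem 3.1 to each $h_r$, with $2^{-r}\varepsilon$ in place of $\varepsilon$, and let $V$ be the intersection of the sets obtained. By (10), each of (i), (iii) and (iv) is equivalent to $\gamma_{h_r}(x^*,v)>0$. This inequality implies (ii), and (ii) implies (i).

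Under the further hypotheses each $h_r$ is lower-$C^2$, so Theorem 3.4 applies. Each summand of $h_r$ is then subdifferentiably regular. Hence $(x^*,v)$ is stationary exactly when $v\in\partial h_r(x^*)$, and the sum and maximum rules of [**7**] hold with equality. They show that $\partial h_r(x^*)$ consists of the vectors in (12) for which the multipliers and the normal vector have magnitude at most $r$. ∎

4.3 REMARKS. In [**21**] the constraints are perturbed along with the objective, so that a constraint qualification holds generically. In Theorem 4.2 the feasible set is fixed and may be degenerate everywhere; the first-order condition is accordingly a hypothesis.

Statements (i), (ii) and (iii) do not involve $V$. Since $\varepsilon$ is arbitrary, they are equivalent for almost every $v$ in $R^n$. Thus, for almost every linear term, a penalty function $h_r$ which is exact to first order at a local solution is locally exact there, and by (10) it has the same modulus of growth as the constrained problem.
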